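# Joint feature screening of arbitrary order in large scale cluster analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature screening when cluster information is carried jointly by groups of features that may be unimodal singly and in all small combinations. Searching the groups of size $s$ among $p$ features takes time $p^s$. We introduce a clustering score computed by semidefinite programs whose size does not depend on $s$, and prove a uniform non-asymptotic bound on the scores of the noise features. Perfect screening follows from a sample of size polynomial in $s$ and linear in $\ln p$. The number of clusters is unrestricted, and each cluster may be log-concave, symmetric unimodal, or a linear image of independent unimodal variables. For a bounded number of log-concave clusters we obtain sharp conditions. If the separating projections have $m$ modes and the $s$ signal features contribute comparably, then a separation of order $\ln s$ and about $s^{2m}\ln p$ observations suffice. The first condition is necessary for identifiability, and the second is necessary, up to logarithms, for low-degree polynomial tests.

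## 1. Introduction

This paper concerns the selection of features for clustering when their number $p$ far exceeds the sample size $n$. Nonparametric screening methods examine one feature at a time and retain those that appear multimodal. Banerjee, Mukherjee and Radchenko [4] do so with a univariate convex clustering criterion, and show that their procedure, COSCI, screens perfectly even when $p$ is exponential in $n$. They also observe that unimodal features can hold cluster information jointly. For pairs they propose a grid search over linear combinations, without a guarantee, and they ask for a multivariate criterion that goes beyond marginal screening.

The following example shows the difficulty. Let $G_0,\dots,G_s$ be independent standard normal variables, let $\bar G$ be the average of $G_1,\dots,G_s$, and let $Y$ be an independent random sign. For a small constant $\tau$, set
$$X_j=G_j-\bar G+(Y+\tau G_0)/s,\qquad j=1,\dots,s.\tag{1}$$
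The sum of these features is sharply bimodal. Any $s-1$ of them follow an equal mixture of laws $N(\pm a,\Gamma)$ with $a^\top\Gamma^{-1}a\le (s-1)/s$, which is log-concave. Now hide many independent blocks of this kind among log-concave noise features. Every linear combination of fewer than $s$ features is then unimodal, and the clusters can outnumber the observations.

We show that one convex criterion handles interactions of all orders in polynomial time.

- For any number of clusters, it screens perfectly when the loading of each signal feature exceeds a constant multiple of the within-cluster spread (Theorem 1 and Corollary 1).
- For a bounded number of log-concave clusters, a refinement recovers features with exponentially smaller loadings, and also recovers the clusters (Theorem 2).
- Both signal strength conditions are optimal up to constants, and the sample size in the second result matches a low-degree lower bound (Theorem 3).

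The central step is Lemma 1, a dimension-free sum-of-squares certificate that no projection of a log-concave law can concentrate near several distinct points. The certificate survives averaging over clusters, which is why their number plays no role. It also has the least possible degree, which gives the sharp sample size.

### 1.1. Connections to related literature

The methods of Chan and Hall [9], Wasserman, Azizyan and Singh [23], Jin and Wang [14] and the theory in [4] all need a marginal signature.

Guarantees without such a signature have relied on Gaussian models. Verzelen and Arias-Castro [21] obtain minimax rates for two components, using a combinatorial search when the covariance is unknown. Azizyan, Singh and Wasserman [1] give an efficient method for two Gaussians with a common covariance and a sparse discriminant direction; theirs is the closest predecessor of Theorem 2. Cai, Ma and Zhang [7] analyze EM from a good initial value. Löffler, Wein and Bandeira [19] study computational limits for spherical noise.

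Without sparsity, Wang, Yan and Díaz [22] cluster two elliptical components by a quartic loss, of which our loss is the analogue for $m$ modes. Buhai and Steurer [6] treat several Gaussians with a common covariance, and Cao and Vempala [8] treat affine images of product laws. Bakshi et al. [2] certify anti-concentration for bounded product laws and $\ell_q$ balls in quasi-polynomial time. These results all require $n\ge p$. We know of no earlier polynomial-time guarantee for joint screening with $n\ll p$ and nonparametric clusters.

We borrow several tools. The relaxation combines Lasserre's moment matrices [18] with the $\ell_1$ constraint of d'Aspremont et al. [11]. Kothari and Steinhardt [16] used the Poincaré inequality to certify upper bounds on moments. We need lower bounds, and obtain them from the Stein kernels of Courtade, Fathi and Pananjady [10], iterated as in Fathi [13]. Our constants are dimension-free because of the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [5]; see also [3].

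### 1.2. Organization of the paper

Section 2 describes the procedures and states their guarantees. Section 3 gives the lower bounds, and Section 4 discusses limitations. The regularity conditions and all proofs are in the Appendix.

## 2. Methodology and main results

We observe independent copies $x_1,\dots,x_n$ of $X\in\mathbb R^p$, $p\ge2$, with mean $\mu$ and nonsingular covariance $\Sigma$. The cluster label $Z$ is unobserved. Write $\mu_Z=\mathrm E(X\mid Z)$ and $\Sigma_W=\mathrm E\,\mathrm{Cov}(X\mid Z)$.

Feature $j$ is *noise* if the $j$th coordinate of the discriminant vector $\Sigma^{-1}(\mu_Z-\mu)$ vanishes almost surely. Equivalently, its residual after linear regression on the other features has the same mean in every cluster. The remaining features are *signal*. We denote the two index sets by $\mathcal I_N$ and $\mathcal I_S$.

*Clustered directions.* Fix an integer $m\ge2$ and numbers $L,R\ge1$ and $\sigma\in(0,1]$. We call $u\in\mathbb R^p$ *clustered* if

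1. $u^\top\Sigma u=1$ and $\|u\|_1\le R$;
2. the values of $u^\top(\mu_Z-\mu)$ lie in a set of $m$ points of $[-L,L]$ whose gaps are at least $1/L$;
3. $\mathrm E\{u^\top(X-\mu_Z)\}^{2m}\le\sigma^{2m}$.

Thus $1/\sigma$ measures the separation along $u$. If $u$ involves $s$ features whose covariance matrix has eigenvalues bounded below, we may take $R$ of order $\sqrt s$.

*Fusion loss.* Let $\mathcal Q$ consist of the monic polynomials of degree $m$ whose roots lie in $[-L,L]\cap\frac{\sigma}{4L}\mathbb Z$ and are at least $1/(2L)$ apart. For $q\in\mathcal Q$, the loss
$$\ell_q(u)=\mathrm E\,q\{u^\top(X-\mu)\}^2$$
is small when the projected data gather at the roots of $q$. It is a polynomial in $u$ built from central moments of order at most $2m$. We split the sample into $\lceil40m\ln p\rceil$ equal blocks, discarding any remainder, and estimate each moment by the median of its blockwise sample versions. This gives an estimate $\hat\ell_q$.

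*Convex relaxation.* Consider linear functionals $\Lambda$ on polynomials in $u$ of degree at most $2m$ such that
$$
\begin{gathered}
\Lambda1=1,\qquad \Lambda f^2\ge0\quad(\deg f\le m),\qquad \Lambda\hat\ell_q\le(3L)^{2m}\sigma^2,\\
\sum_{j_1,\dots,j_k}|\Lambda(u_{j_1}\cdots u_{j_k})|\le R^k\quad(1\le k\le2m).
\end{gathered}\tag{2}
$$
Let $\mathcal U$ be the convex hull of the zero matrix and all matrices $\Lambda(uu^\top)$, where $\Lambda$ satisfies (2) for some $q\in\mathcal Q$.

**Algorithm 1:** joint feature screening

> INPUT: the data, the parameters $m,L,R,\sigma$, and a threshold $\alpha_0$.
> FOR each feature $j$: compute the clustering score $S_j=\max_{U\in\mathcal U}U_{jj}^{1/2}$.
> OUTPUT: $\hat{\mathcal I}_S=\{j:S_j\ge\alpha_0\}$.

This requires $p|\mathcal Q|=O(p\sigma^{-m})$ semidefinite programs of size $p^{O(m)}$, whatever the order of the interactions. We treat convex programs as solved exactly. The arguments have slack, so inverse-polynomial accuracy suffices.

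### 2.1. Theoretical support: Perfect screening with any number of clusters

Our conditions are stated in Appendix A.1. Condition C1 concerns the shape of the clusters. It holds if each cluster is log-concave, or symmetric unimodal, or a linear image of independent unimodal variables. Shapes and covariances may differ between clusters. Condition C2 bounds $4m$ moments of each feature and the diagonal of $\Sigma^{-1}$. The condition number of $\Sigma$ may be unbounded.

**Theorem 1.** *Suppose that C1 and C2 hold. There are constants $C_0$ and $C_1$, depending only on $m$ and $L$, such that if*
$$n\ge C_1R^{4m}\sigma^{-4}\ln p,$$
*then the following statements hold with probability at least $1-1/(2p)$.*

*(i) For every clustered direction $u$ we have $uu^\top\in\mathcal U$, and hence $S_j\ge|u_j|$ for all $j$.*

*(ii) Every $U\in\mathcal U$ satisfies $\operatorname{tr}(U\Sigma_W)\le C_0\sigma^2$, and*
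$$\max_{j\in\mathcal I_N}S_j\le C_0\sigma.$$

**Corollary 1.** *In the setting of Theorem 1, suppose that for each $j\in\mathcal I_S$ some clustered direction has $|u_j|\ge\beta$, where $\beta>C_0\sigma$. Then, for every $\alpha_0\in(C_0\sigma,\beta]$,*
$$\Pr(\hat{\mathcal I}_S=\mathcal I_S)\ge1-1/p.$$

The number of clusters, their probabilities and the total number of signal features do not enter. In example (1) the diagonal of $\Sigma^{-1}$ is at most $2$ on each block, and we may take $m=2$, $R=s$, $\sigma=2\tau$ and $\beta=1/2$. All the blocks are therefore found from $O(s^8\ln p)$ observations.

### 2.2. Weak signal features

If $s$ well-conditioned features contribute equally to a direction, their loadings have order $s^{-1/2}$, and Corollary 1 needs a separation of order $\sqrt s$. With a bounded number $K$ of clusters, this can be reduced to $\ln s$. Let $w_k=\Pr(Z=k)$, and let
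$$b_k=w_k\Sigma^{-1}(\mu_k-\mu)$$
be the regression vector of $\mathbf 1\{Z=k\}$ on $X$. Condition C3 requires log-concave clusters of non-negligible size, with each $b_k$ a bounded combination of clustered directions. For $K=2$ the last requirement holds, with $m=2$, whenever Fisher's direction is clustered.

Below, $K$-means chooses the best $K$ centers among the given points and assigns each point to the nearest one. We write $\mathbf X$ for the centered $n\times p$ data matrix, and $\sigma_0$ for a small constant depending on $m$ and $L$.

**Algorithm 2:** screening with refinement

> INITIALIZE: form $\mathcal U$ with $\sigma_0$ in place of $\sigma$. Find $U\in\mathcal U$ maximizing $\ln\det(\sigma_0^2I+\mathbf XU\mathbf X^\top/n)$. Obtain labels $\hat z_i$ by applying $K$-means to the points $U^{1/2}x_i$.
> REPEAT $\lceil\log_2n\rceil$ times: for each $k$, let $\hat b_k$ minimize $\sum_i[\mathbf 1\{\hat z_i=k\}-b^\top(x_i-\bar x)]^2$ over $\|b\|_1\le LR$. Update the labels by applying $K$-means to the points $(\hat b_k^\top x_i)_{k\le K}$.
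> OUTPUT: the labels and $\hat{\mathcal I}_S=\{j:\max_k|\hat b_{kj}|\ge\beta/2\}$.

**Theorem 2.** *Suppose that C2 and C3 hold, and that $\max_k|b_{kj}|\ge\beta$ for all $j\in\mathcal I_S$, where $\beta\in(0,1]$. There are positive constants $c$ and $C$, depending only on $m$ and $L$, such that if*
$$\sigma\le\frac{c}{\ln(2/\beta)}\qquad\text{and}\qquad n\ge C\,(R^{4m}+R^4\beta^{-4}+\ln^2p)\ln p,$$
*then, with probability at least $1-1/p$, Algorithm 2 returns $\hat{\mathcal I}_S=\mathcal I_S$. On the same event, up to a permutation of the labels, the fraction of mislabeled observations is at most $Ce^{-c/\sigma}+CR^2\sqrt{(\ln p)/n}$.*

The running time is polynomial in $n$ and $p$. When $R^2$ and $\beta^{-2}$ have order $s$, the conditions become
$$1/\sigma\gtrsim\ln s,\qquad n\gtrsim s^{2m}\ln p+\ln^3p.$$
In particular, two log-concave clusters of arbitrary shapes need about $s^4\ln p$ observations.

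## 3. Optimality of the conditions

**Theorem 3.** *Let $\sigma\le1/2$, and let $L$ be a sufficiently large constant depending on $m$.*

*(a) Let $m=R=2$ and $\beta\le\sigma/2$. There are two laws of $(X,Z)$ with the same law of $X$ and different sets $\mathcal I_S$. Both satisfy C1 and C2, and in both every signal feature has $|u_j|\ge\beta$ for some clustered direction.*

*(b) Let $m=R=K=2$ and $\beta\le e^{-C/\sigma}$, with $C$ a universal constant. There are two laws of $(X,Z)$ with the same law of $X$ and different sets $\mathcal I_S$. Both satisfy C2, C3 and $\max_k|b_{kj}|\ge\beta$ on $\mathcal I_S$.*

*(c) Let $m\ge2$ and $s^2\le p$. There is a prior on Gaussian mixtures satisfying C2 and C3, with $|\mathcal I_S|=s$, $R=\sqrt s$ and $\beta=c_m/\sqrt s$, such that every polynomial $f$ of degree at most $D$ in the sample obeys*
$$(\mathrm E_1f-\mathrm E_0f)^2\le\big\{\exp(C_m nD^{2m+1}/s^{2m})-1\big\}\operatorname{Var}_0f.$$
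*Here $\mathrm E_1$ averages over the prior, and the subscript $0$ refers to $N(0,I_p)$ data.*

Parts (a) and (b) apply to every procedure and every sample size. Part (c) shows that polynomials of logarithmic degree cannot even detect the clusters when $n$ is smaller than $s^{2m}$ by a polylogarithmic factor. This is the customary evidence of computational hardness, but it is not a lower bound for all polynomial-time algorithms.

## 4. Discussion

For well-separated clusters with unimodal shapes of the kinds above, the exponent in the cost of screening is governed by the number of modes of a separating projection, and not by the number of features that it combines.

These guarantees complement marginal screening. COSCI detects modes that overlap substantially and is far cheaper to compute. Our procedures need $\sigma$ below a constant, take bounds such as $R$ and $\sigma$ as inputs, and solve large semidefinite programs that we have not tried on data. A fast implementation and data-driven tuning are natural next steps.

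## Appendix

### A.1. Regularity conditions

- **C1.** There is a latent variable $V$ such that the law of $X$ given $(Z,V)$ is log-concave, possibly degenerate, and $L\,\mathrm E\,\mathrm{Cov}(X\mid Z,V)-\Sigma_W$ is positive semidefinite.
- **C2.** For every $j$, $\mathrm E|X_j-\mathrm EX_j|^{4m}\le L$ and $(\Sigma^{-1})_{jj}\le L$.
- **C3.** The label takes $K$ values, with $w_k\ge1/L$ and distinct means $\mu_k$. The law of $X$ given $Z$ is log-concave. Each $b_k$ is a linear combination of clustered directions whose coefficients have absolute sum at most $L$.

For log-concave clusters, C1 holds with $V$ constant. A density whose level sets are convex and symmetric about a common center is a mixture of the uniform laws on those sets, so C1 holds with $L=1$.

If the coordinates in a cluster are independent and unimodal, Khinchine's theorem gives $X_j=M_j+V_jU_j$, where $M_j$ is a mode and $U_j$ is uniform on $[0,1]$ and independent of $V_j$. Given $V$, the vector is uniform on a box. Since $\operatorname{Var}X_j\le\mathrm EV_j^2/3=4\,\mathrm E\operatorname{Var}(X_j\mid V)$, C1 holds with $L=4$. The condition is preserved by linear maps and by joining independent vectors.

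In what follows, $c$ and $C$ are positive constants that depend only on $m$ and $L$ and may change between occurrences. We set $\gamma=C\sqrt{(\ln p)/n}$.

### A.2. Proof of Theorem 1 and Corollary 1

The proof rests on the next result, established in A.3.

**Lemma 1.** *Let $q$ be monic of degree $m$, with real roots in $[-L,L]$ that are at least $1/(2L)$ apart. For every $p$ and every log-concave random vector $Y\in\mathbb R^p$, the polynomial*
$$u\mapsto C\,\mathrm E\,q(u^\top Y)^2-\operatorname{Var}(u^\top Y)$$
*is a sum of squares of polynomials of degree at most $m$.*

A blockwise central moment is a fixed polynomial in block averages of products of at most $2m$ centered features. These products have bounded variance by C2 and Hölder's inequality. By Chebyshev's inequality, the blockwise estimate is within $\gamma$ of its target with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $p^{-5m}$. There are at most $2p^{2m}$ moments, so all are estimated within $\gamma$ with probability at least $1-1/(2p)$. On that event, every $\Lambda$ obeying the $\ell_1$ constraints in (2) satisfies
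$$|\Lambda(\hat\ell_q-\ell_q)|\le CR^{2m}\gamma\le\sigma^2\qquad(q\in\mathcal Q).\tag{3}$$

Let $u$ be clustered, and put $\xi=u^\top(X-\mu_Z)$. Rounding its $m$ points toward zero gives the roots of some $q\in\mathcal Q$, and
$$|q\{u^\top(X-\mu)\}|\le(|\xi|+\sigma)(|\xi|+2L)^{m-1}.$$
Hölder's inequality yields $\ell_q(u)\le4\sigma^2(3L)^{2m-2}$. By (3), evaluation at $u$ satisfies (2). This proves (i).

Now let $\Lambda$ satisfy (2), and put $U=\Lambda(uu^\top)$. Apply Lemma 1 to the law of $X-\mu$ given $(Z,V)$, apply $\Lambda$, and average. Together with C1 and (3), this gives
$$\operatorname{tr}(U\Sigma_W)\le L\,\mathrm E\operatorname{tr}\{U\,\mathrm{Cov}(X\mid Z,V)\}\le C\Lambda\ell_q\le C\sigma^2.$$
The bound extends to $\mathcal U$ by linearity.

For $j\in\mathcal I_N$, let $g=\Sigma^{-1}e_j$. Then $g^\top(\mu_Z-\mu)=0$, so $\Sigma_Wg=\Sigma g=e_j$. For every vector $u$,
$$u_j^2=(u^\top\Sigma_Wg)^2\le(g^\top\Sigma_Wg)(u^\top\Sigma_Wu)=(\Sigma^{-1})_{jj}\,u^\top\Sigma_Wu.$$
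Since $U$ is positive semidefinite, $U_{jj}\le L\operatorname{tr}(U\Sigma_W)$. This proves (ii), and the corollary follows from (i) and (ii). $\square$

### A.3. Proof of Lemma 1

We use the KLS theorem [5, Theorem 1.1]: there is a universal constant $\psi$ such that every log-concave vector $W$ with mean zero and identity covariance satisfies
$$\operatorname{Var}g(W)\le\psi\,\mathrm E|\nabla g(W)|^2.\tag{4}$$
We need (4) only for polynomials $g$.

Write $f\preceq g$ if $g-f$ is a sum of squares of polynomials. The following rules apply.

- Such relations can be added and multiplied by sums of squares. They can also be averaged, because the sums of squares of bounded degree form a closed convex cone.
- Nonnegative quadratic forms, and nonnegative homogeneous polynomials in two variables, are sums of squares. The Cauchy–Schwarz inequality holds for $\preceq$ by Lagrange's identity. Polynomials may be substituted for the variables.
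- A polynomial nonnegative on $[0,\infty)$ equals $s_0(t)+ts_1(t)$, with $s_0,s_1$ sums of squares. So a sum of squares may be substituted for $t$.
- If $x,y$ are sums of squares, so is $(x-y)(x^j-y^j)=(x-y)^2\sum_{i<j}x^iy^{j-1-i}$. Taking $x,y$ to be independent copies of a random sum of squares $N$ and inducting on $j$ gives Jensen's inequality $(\mathrm EN)^k\preceq\mathrm EN^k$.

If $Y$ is constant there is nothing to prove. Otherwise write $Y=\mathrm EY+AW$, with $W$ as in (4), and set
$$\theta=A^\top u,\quad a=u^\top\mathrm EY,\quad\xi=\theta^\top W,\quad T=a+\xi,\quad v=|\theta|^2,\quad\ell=\mathrm E\,q(T)^2.$$
We must show that $v\preceq C\ell$. The degree bound is then automatic, because the leading terms of squares cannot cancel.

*Step 1: consequences of (4).* The difference of the two sides of (4) is a nonnegative quadratic form in the coefficients of $g$. Taking $g=\xi^j$ gives $\operatorname{Var}(\xi^j)\preceq\psi j^2v\,\mathrm E\xi^{2j-2}$. Also, $(\mathrm E\xi^j)^2\preceq v\,\mathrm E\xi^{2j-2}$. By induction, as in [16],
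$$\mathrm E\xi^{2j}\preceq Cv^j\qquad(1\le j\le m).\tag{5}$$

For a square-integrable function $f$ of $W$, (4) shows that the functional $\nabla g\mapsto\mathrm{Cov}\{f,g(W)\}$, defined on gradients of polynomials, has $L^2$ norm at most $(\psi\mathrm Ef^2)^{1/2}$. Let $\mathcal Sf$ be its Riesz representer in the closure of these gradients. Then $\mathcal S$ is linear and $\mathrm E|\mathcal Sf|^2\le\psi\mathrm Ef^2$.

If $f$ is a polynomial in $u$ whose coefficients are square-integrable functions of $W$, apply $\mathcal S$ to each coefficient and put $\mathcal Tf=\theta^\top\mathcal Sf$. This is a polynomial of the same kind. For each fixed $u$ and each univariate polynomial $H$,
$$\mathrm{Cov}\{f,H(T)\}=\mathrm E\{(\mathcal Tf)H'(T)\}.\tag{6}$$
Moreover,
$$\mathrm E(\mathcal Tf)^2\preceq v\,\mathrm E|\mathcal Sf|^2\preceq\psi v\,\mathrm Ef^2.\tag{7}$$
The first relation is Cauchy–Schwarz. The second holds because $\psi\mathrm Ef^2-\mathrm E|\mathcal Sf|^2$ is a nonnegative quadratic form evaluated at the monomials in $u$.

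*Step 2: an identity for the variance.* Let $t_1,\dots,t_m$ be the roots of $q$. Hermite interpolation gives a polynomial $h$ of degree at most $2m-1$ with $h(t_i)=t_i$ and $h'(t_i)=0$. Hence
$$t-h(t)=q(t)\alpha_0(t),\qquad h'(t)=q(t)\omega(t),$$
where $\deg\alpha_0\le m-1$ and $\deg\omega\le m-2$. All coefficients are bounded by $C$, since the roots are bounded and separated. For $1\le i\le m-1$ put $\alpha_i=(-1)^{i-1}\omega^{(i-1)}$, so that $\deg\alpha_i\le m-1-i$.

Fix $u$. Let $Q_0=q$, and for $i\ge1$ let $Q_i$ be the antiderivative of $Q_{i-1}$ with $\mathrm EQ_i(T)=0$. The derivative of $\sum_{i=1}^{m-1}\alpha_iQ_i$ telescopes to $q\omega$, so this sum differs from $h$ by a constant. Since $\mathrm E\xi=0$,
$$v=\mathrm E(\xi T)=\sum_{i=0}^{m-1}\mathrm E\{\xi\alpha_i(T)Q_i(T)\}.$$
Apply (6) $i$ times to the $i$th term. The result holds for every $u$, and is therefore a polynomial identity:
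$$v=\mathrm E\{q(T)F\},\qquad F=\sum_{i=0}^{m-1}\mathcal T^i\{\xi\alpha_i(T)\}.\tag{8}$$
By Cauchy–Schwarz, $\alpha_i(T)^2\preceq C\sum_{j+k\le m-1-i}a^{2j}\xi^{2k}$. Thus (7), (5) and Jensen's inequality give
$$\mathrm EF^2\preceq Cv(1+a^2+v)^{m-1}\preceq C(v+va^{2m-2}+v^m).\tag{9}$$

*Step 3: the terms of high degree.* For variables $x,y$, put $d=x-y$ and $\rho=x^2+y^2$. We claim that
$$d^2\rho^{m-1}\preceq C\{d^2+q(x)^2+q(y)^2\}.\tag{10}$$
Every monomial of degree $2m-1$ is divisible by $x^m$ or $y^m$. So $d\rho^{m-1}=x^mg_1+y^mg_2$, with $g_1,g_2$ homogeneous of degree $m-1$. On the line $x=y$ we have $g_1+g_2=0$. Therefore $d\rho^{m-1}-q(x)g_1-q(y)g_2$ vanishes on that line, and its degree is at most $2m-2$. It equals $dg_3$, where $g_3$ has bounded coefficients and degree at most $2m-3$. Hence
$$d^2\rho^{m-1}=q(x)\,dg_1+q(y)\,dg_2+d^2g_3.$$
Since $g_1^2,g_2^2\preceq C\rho^{m-1}$, the first two terms together are $\preceq\frac14d^2\rho^{m-1}+C\{q(x)^2+q(y)^2\}$.

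Each monomial of $g_3$ is a product $M_1M_2$ of monomials of degrees $i\le m-1$ and $j\le m-2$. For any $\epsilon>0$ we have $\pm M_1M_2\preceq\epsilon\rho^i+\epsilon^{-1}\rho^j$. For any $\epsilon'>0$ and $k\le m-2$ we also have $\rho^k\preceq\epsilon'\rho^{m-1}+C_{\epsilon'}$. Choosing first $\epsilon$ and then $\epsilon'$ small gives $g_3\preceq\frac14\rho^{m-1}+C$. Rearranging proves (10).

Substitute $T$ and an independent copy $T'=a+\xi'$ in (10), and average:
$$J:=\mathrm E\{(T-T')^2(T^2+T'^2)^{m-1}\}\preceq C(v+\ell).$$
By Jensen's inequality, $(2v)^m\preceq\mathrm E(T-T')^{2m}\preceq CJ$. Next, $a^{2m-2}\preceq C(T^{2m-2}+\xi^{2m-2})$ and $(\xi-\xi')^2\xi^{2m-2}\preceq C(\xi^{2m}+\xi'^{2m})$. Using (5),
$$2va^{2m-2}=\mathrm E\{(T-T')^2a^{2m-2}\}\preceq CJ+C\,\mathrm E\xi^{2m}\preceq CJ.$$
So (9) becomes $\mathrm EF^2\preceq C_*(v+\ell)$ for a constant $C_*$.

*Step 4: conclusion.* By (8),
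$$v\preceq\frac{\mathrm EF^2}{2C_*}+\frac{C_*\ell}{2}\preceq\frac v2+\frac{(1+C_*)\ell}{2}.$$
Hence $v\preceq(1+C_*)\ell$. $\square$

### A.4. Proof of Theorem 2

Let $z_i$ be the true labels. We first record a standard property of $K$-means.

**Lemma 2.** *Suppose that each class contains at least $n/(2L)$ of the points $y_i$, that $c_1,\dots,c_K$ are at least $\Delta$ apart, and that $\delta:=n^{-1}\sum_i|y_i-c_{z_i}|^2<\Delta^2/(320L)$. Then, up to a permutation, $K$-means correctly labels every $i$ with $|y_i-c_{z_i}|<\Delta/4$.*

*Proof.* Choosing from each class the point closest to $c_k$ gives mean cost at most $4\delta$. Averaging the triangle inequality over class $k$ then shows that some fitted center is within squared distance $20L\delta<\Delta^2/16$ of $c_k$. These $K$ fitted centers are distinct. A point closer than $\Delta/4$ to $c_k$ is closer than $\Delta/2$ to the matching center, and farther than $\Delta/2$ from the others. $\square$

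*The good event.* Condition C3 implies C1 and $K\le L$. We may assume $\sigma\le\sigma_0$, so that clustered directions remain clustered for $\sigma_0$. Theorem 1 then applies with $\sigma_0$, and its constant $C_0$ does not depend on $\sigma_0$.

Write $|b|_M^2=b^\top Mb$. Univariate log-concave laws have exponential tails, and every $w_k\ge1/L$. Hence
$$\Pr\{|b^\top(X-\mu_Z)|\ge t\}\le C\exp(-ct/|b|_{\Sigma_W}).\tag{11}$$
In particular, the centered features are uniformly sub-exponential. An average of products of two such variables deviates from its mean by more than $C(\sqrt{t/n}+t^2/n)$ with probability at most $2e^{-t}$ [17]. Since $n\ge C\ln^3p$, the following two statements hold with probability at least $1-1/(2p)$.

First, the class proportions, the means $\bar x$ and $\bar x_k$, the sample covariance $\hat\Sigma$, and the matrix
$$\hat\Sigma_W=n^{-1}\textstyle\sum_i(x_i-\mu_{z_i})(x_i-\mu_{z_i})^\top$$
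are entrywise within $\gamma$ of their population values.

Second, put $\Delta=1/(4L^3)$ and $t_0=\Delta/(4\sqrt K)$. Uniformly over $\|b\|_1\le LR$,
$$n^{-1}\#\{i:|b^\top(x_i-\mu_{z_i})|\ge t_0\}\le\Pr\{|b^\top(X-\mu_Z)|\ge t_0/2\}+CR\gamma.\tag{12}$$
To see this, place a Lipschitz function between the two indicators. Symmetrization and the contraction principle bound the expected supremum of its empirical process by $CR\,\mathrm E\|n^{-1}\sum_i\varepsilon_i(x_i-\mu_{z_i})\|_\infty\le CR\gamma$, where the $\varepsilon_i$ are random signs. The bounded differences inequality adds at most $\gamma$.

We work on the intersection of these events with the event of Theorem 1. The sample size makes $R^2\gamma$ as small a constant as we wish.

*Initialization.* We use the optimal design argument of Kiefer and Wolfowitz [15]. Let $U$ be the maximizer and $G=\mathbf XU\mathbf X^\top/n$. Let $\Pi$ project onto the vectors that are constant on each class. Since $\sum_{j,k}|U_{jk}|\le R^2$, Theorem 1(ii) gives
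$$\operatorname{tr}\{(I-\Pi)G\}=n^{-1}\textstyle\sum_i|x_i-\bar x_{z_i}|_U^2\le\operatorname{tr}(U\hat\Sigma_W)\le C\sigma_0^2.\tag{13}$$
Thus the eigenvalues of $G$ after the largest $K$ sum to at most $C\sigma_0^2$. With $M=\sigma_0^2I+G$, it follows that $\operatorname{tr}(M^{-1}G)\le K+C$.

For a clustered $u$, put $f=\mathbf Xu/\sqrt n$. The objective cannot increase when $U$ moves toward $uu^\top\in\mathcal U$, so
$$f^\top M^{-1}f\le\operatorname{tr}(M^{-1}G)\le C.$$

Fix $k\ne l$. By C3, the vector $\Sigma^{-1}(\mu_k-\mu_l)$ is a combination of clustered directions. One of them has $u^\top(\mu_k-\mu_l)\ne0$, and hence
$$|u^\top(\mu_k-\mu_l)|\ge1/L.\tag{14}$$
Let $\zeta=\sqrt n(\mathbf 1_k/n_k-\mathbf 1_l/n_l)$, where $\mathbf 1_k$ and $n_k$ are the indicator vector and size of class $k$. Then $|\zeta|^2\le4L$ and $\zeta^\top f=u^\top(\bar x_k-\bar x_l)$. By Cauchy–Schwarz,
$$(2L)^{-2}\le(\zeta^\top f)^2\le C\zeta^\top M\zeta\le C(4L\sigma_0^2+|\bar x_k-\bar x_l|_U^2).$$
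For small $\sigma_0$, the points $U^{1/2}\bar x_k$ are therefore at least $c$ apart. By (13), Lemma 2 and Markov's inequality, the initial fraction of wrong labels is at most $C\sigma_0^2$.

*One round.* Suppose that, after a permutation, a fraction $\pi$ of the labels is wrong. Let $d=\hat b_k-b_k$. The vector $b_k$ is feasible by C3, so the optimality condition for $\hat b_k$ gives
$$|d|_{\hat\Sigma}^2\le\frac1n\sum_i\big[\mathbf 1\{\hat z_i=k\}-b_k^\top(x_i-\bar x)\big]\,d^\top(x_i-\bar x)\le\sqrt\pi\,|d|_{\hat\Sigma}+CR^2\gamma.$$
For the last step, replace $\hat z_i$ by $z_i$, apply Cauchy–Schwarz to the difference, and use $\mathrm{Cov}(X,\mathbf 1\{Z=k\})=\Sigma b_k$. Consequently,
$$\epsilon^2:=\max_k|\hat b_k-b_k|_\Sigma^2\le\pi+CR^2\gamma.\tag{15}$$

Let $B$ and $\hat B$ have columns $b_k$ and $\hat b_k$. By (14),
$$(b_k/w_k-b_l/w_l)^\top(\mu_k-\mu_l)=|\mu_k-\mu_l|_{\Sigma^{-1}}^2\ge L^{-2},$$
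so the points $B^\top\mu_k$ are at least $2\Delta$ apart. Since $|\mu_k-\mu|_{\Sigma^{-1}}^2\le L$, the points $\hat B^\top\mu_k$ are at least $\Delta$ apart when $\epsilon$ is small. Also, $|\hat b_k|_{\Sigma_W}\le L\sigma+\epsilon$, and so
$$n^{-1}\textstyle\sum_i|\hat B^\top(x_i-\mu_{z_i})|^2\le K(L\sigma+\epsilon)^2+CR^2\gamma.$$
There is thus a constant $\pi_0>0$ such that Lemma 2 applies whenever $\pi\le\pi_0$. By (11), (12) and (15), the new error fraction satisfies
$$\pi'\le Ce^{-c/(\sigma+\epsilon)}+CR\gamma\le C\pi^2+\eta,\qquad\eta=C(e^{-c/\sigma}+R^2\gamma).$$
Here we used $e^{-c/(\sigma+\epsilon)}\le e^{-c/(2\sigma)}+C\epsilon^4$.

*Conclusion.* Decrease $\pi_0$ so that $\pi'\le\pi/2+\eta$. Choose $\sigma_0$ so that the initial error is at most $\pi_0$, and the constants of the theorem so that $\eta\le\pi_0/2$. By induction, the error after $i$ rounds is at most $\min(\pi_0,\,2^{-i}+2\eta)$. This gives the bound on the labels. In the last round, (15) and C2 yield
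$$|\hat b_{kj}-b_{kj}|^2\le(\Sigma^{-1})_{jj}\,\epsilon^2\le C\eta<\beta^2/4,$$
where the final inequality follows from the conditions on $\sigma$ and $n$. Thresholding at $\beta/2$ therefore returns $\mathcal I_S$. $\square$

### A.5. Proof of Theorem 3

In (a) and (b) we describe two features. Any further features are independent and standard normal.

*(a)* Put $\tau=\sigma/2$ and $\lambda=(1-\tau^2)^{1/2}$. Let $X_1=\lambda Y+\tau G$, where $Y$ is a random sign and $G,X_2$ are standard normal, all independent. Then $\Sigma=I$. With $Z=Y$, we have $\mathcal I_S=\{1\}$, and $e_1$ is clustered.

Now take $Z=(Y,\operatorname{sign}(G-\lambda X_2))$. The four clusters are Gaussians restricted to half-planes, so they are log-concave, and $\mathcal I_S=\{1,2\}$. For $u=(\lambda,\tau)$,
$$u^\top X=\lambda^2Y+\tau(\lambda G+X_2).$$
The last term is independent of $Z$ and has fourth moment at most $12\tau^4\le\sigma^4$. Hence $u$ is clustered, and both of its coordinates are at least $\sigma/2$.

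*(b)* Let $\Delta=C/\sigma\ge4$, and let $g$ be the density proportional to $\exp\{-|t|-(|t|-\Delta+2)_+^2/2\}$. Give $(\Delta X_1,X_2)$ the equally weighted cluster densities
$$f_\pm(x,y)=g(x\mp\Delta)\varphi(y),$$
where $\varphi$ is the standard normal density. These are log-concave, $\Sigma$ is diagonal, and $\mathcal I_S=\{1\}$.

On $[-1,1]^2$ the Hessian of $-\ln f_\pm$ is the identity. On this square, $e^\Delta f_\pm$ is bounded above and away from zero, with bounded first and second derivatives, uniformly in $\Delta$. Fix a smooth function $\chi$, supported in the open square and odd in $y$, with $\int y\chi=1$. For a small universal $c_0>0$, the functions
$$\tilde f_\pm=f_\pm\pm c_0e^{-\Delta}\chi$$
are therefore log-concave probability densities, and they have the same mixture.

The new cluster means of $X$ are $\pm(1,c_0e^{-\Delta})$. So the second feature is now signal, with $|b_{k2}|=c_0e^{-\Delta}/2$, while $|b_{k1}|\ge1/4$ in both models. The cluster laws of $X_1$ are unchanged. In both models, Fisher's direction has $\ell_1$ norm at most $2$, and its within-cluster error has $L^4$ norm $O(1/\Delta)$. It is therefore clustered when $C$ is large.

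*(c)* We use the quadrature construction of [12] and a low-degree calculation as in [20]. Let $A$ follow the $m$-point Gauss–Hermite quadrature law, which matches the first $2m-1$ standard normal moments. Put $T=(1-\tau^2)^{1/2}A+\tau G$, where $G$ is standard normal and $\tau=c_m\sigma$. Let $u$ equal $s^{-1/2}$ on a uniformly random set of $s$ coordinates and zero elsewhere. Set
$$X=Tu+(I-uu^\top)G',\qquad G'\sim N(0,I_p),\qquad Z=A.$$
Then $\Sigma=I$, the direction $u$ is clustered, and the stated conditions hold.

Let $h_j$ be the orthonormal Hermite polynomials, and put $\nu_j=\mathrm Eh_j(T)=(1-\tau^2)^{j/2}\mathrm Eh_j(A)$. Then $\nu_j=0$ for $1\le j<2m$. Cramér's inequality $|h_j(x)|\le1.09e^{x^2/4}$ gives $\nu_j^2\le C_m$ for all $j$.

The component of degree $j$ of the likelihood ratio of one observation is $\nu_jh_j(u^\top x)$. Let $\rho=u^\top u'$ for two independent draws from the prior. The projection of the full likelihood ratio onto polynomials of degree at most $D$ has squared norm
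$$\Xi=\mathrm E\sum_{j_1+\dots+j_n\le D}\ \prod_{i=1}^n\nu_{j_i}^2\rho^{j_i}\le\sum_{0\le k\le D/(2m)}\frac{(C_mnD)^k}{k!}\,\mathrm E\rho^{2mk},$$
where $k$ counts the nonzero indices $j_i$.

The overlap $s\rho$ is hypergeometric, and its $i$th factorial moment is at most $(s^2/p)^i\le1$. Its $r$th moment is therefore at most the $r$th Bell number, which is at most $r^r$. Hence $\mathrm E\rho^{2mk}\le(D/s)^{2mk}$, and
$$\Xi\le\exp(C_mnD^{2m+1}/s^{2m}).$$
Cauchy–Schwarz gives $(\mathrm E_1f-\mathrm E_0f)^2\le(\Xi-1)\operatorname{Var}_0f$. $\square$
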